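# Limit Laws and Cutoffs for the NUMFACT Statistics in Multivariate Receptor Models

Claude

*Autonomous unpublished manuscript*

**Abstract and Key Words**

The published asymptotic values and cutoff for the NUMFACT statistics depend on two assumptions about computer arithmetic. We remove both. For a fixed number $p$ of variables, with a density and four moments, we find the joint limit law and show that no constant cutoff is consistent. We then let $p\to\infty$ in a factor model with a fixed number of separated sources and iid errors of nonvanishing variance. With more than four moments and $p(\log n)^6/n\to0$, the statistics converge uniformly to explicit values, which for the noise differ from the published ones. With six moments, $p\le n^{1/40}$, and sources that explain a nonvanishing share of the variance, the cutoff 2 classifies all the statistics correctly with probability tending to one.

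KEY WORDS: Bootstrap; Correlation Matrix; Eigenvector Overlap; Number of Factors; NUMFACT.

## 1. INTRODUCTION

A receptor model cannot be fitted until the number of pollution sources has been chosen. NUMFACT (Henry, Park, and Spiegelman 1999) makes this choice by measuring how far the eigenvectors of the correlation matrix move under resampling. Its theory is due to Park, Henry, and Spiegelman (1999), hereafter PHS. They derived a limit for each statistic and deduced that the sources lie above 2 and the noise below.

PHS assume that the eigenvectors of tied eigenvalues are drawn uniformly (their A1), and that finite precision eventually makes the sample noise eigenvalues tie (their A2). They leave the limiting distribution as an open problem.

The difficulty is geometrical. The sample noise eigenvalues are separated by gaps of order $n^{-1/2}$, and resampling perturbs the matrix by the same order. A resampled noise eigenvector therefore keeps some memory of the original ones, however large $n$ is.

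We give a theory without A1 and A2. Result 1 solves the open problem and shows that the cutoff fails when $p$ is fixed. Result 2 gives the true asymptotic values in a factor model with $p\to\infty$ and $p(\log n)^6/n\to0$. The largest noise statistic then tends to exactly 2, so these values cannot decide whether the cutoff is valid. Result 3 shows that it is valid when $p\le n^{1/40}$, under the further conditions given in the abstract.

## 2. NOTATION AND DEFINITIONS

The data are $n$ iid observations on $p$ variables. Correlations ignore location and scale, so we take the observations $x_1,\dots,x_n$ to be copies of a vector $x$ with mean zero and covariance equal to the correlation matrix $\Re$. The eigenvalues of $\Re$ are $\lambda_1\ge\dots\ge\lambda_p$.

The sample correlation matrix $R$ has eigenvalues $l_1\ge\dots\ge l_p$ and eigenvectors $b_i$. Stars denote bootstrap versions, and $w_j$ is the number of times $x_j$ is drawn. Put
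$$A_i=\operatorname{avg}\sum_{j\le i}\langle b_j,b_i^*\rangle^2,\qquad t(A)=\frac{\sqrt A}{\sqrt A+\sqrt{1-A}},$$
where avg is the average over $N$ resamples. The ratio $W_i$ of PHS is $A_i/(1-A_i)$. With $q$ sources and $m=p-q$, their statistics are
$$MS_i=\frac{(m-1)\,l_i\,t(A_i)}{\sum_{k<p}l_k\{1-t(A_k)\}},\qquad S_i=\frac{p-1}{m-1}MS_i,\qquad i<p.$$

For a symmetric matrix $B$, $\lambda_k(B)$ and $v_k(B)$ are its eigenvalues in decreasing order and its eigenvectors, and $\operatorname{dg}B$ is its diagonal part. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Let $\sigma$ be the semicircle law on $[-2,2]$, and define $\mu(u)$ by $\sigma[\mu(u),2]=u$. For $|\mu|\le2$ put
$$\nu_\mu(d\xi)=\frac{2\,\sigma(d\xi)}{1-3\sqrt2\,\mu\xi+2(\mu^2+\xi^2)},\qquad a(u)=\nu_{\mu(u)}[\mu(u),2].$$

## 3. HYPOTHESES AND ASYMPTOTIC RESULTS

The hypothesis of $q$ sources is
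$$H_{0q}:\ \lambda_1>\dots>\lambda_q>\lambda_{q+1}=\dots=\lambda_p=\theta,\qquad m\ge2.$$
Let the orthonormal columns of $U$ and $V$ be the source and the noise eigenvectors of $\Re$. Under A1 and A2, PHS obtain $MS_i\to2\lambda_i/\theta$ for $i\le q$, and $MS_{q+k}\to2t(k/m)$. All proofs of the results below are in the Appendix.

**Result 1.** *Let $p$ be fixed. Assume $H_{0q}$, and let $x$ have a density and finite fourth moments. Let $N$ be fixed or tend to infinity. Let $G,G_1,G_2,\dots$ be independent centered Gaussian matrices with the covariance of*
$$\Phi(x)=\theta^{-1}V^t\{xx^t-\theta\operatorname{dg}(xx^t)\}V.$$
*Put*
$$\alpha_k=\frac1N\sum_{b=1}^N\sum_{j\le k}\langle v_j(G),v_k(G+G_b)\rangle^2,\qquad \Theta=\frac1{m-1}\sum_{k<m}\{1-t(\alpha_k)\},$$
*where the average over $b$ is replaced by the expectation given $G$ if $N\to\infty$. Then:*

a. *Jointly in distribution in $[0,\infty]$, $MS_i\Rightarrow\lambda_i/(\theta\Theta)$ for $i\le q$, and $MS_{q+k}\Rightarrow t(\alpha_k)/\Theta$ for $k<m$. If $N\to\infty$, these limits are finite and nondegenerate.*

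b. *For every constant $c$, $\liminf_n P(\min_{i<p}MS_i>c)>0$.*

*Remark 1.* Take two uncorrelated variables and $N\to\infty$. Then $\alpha_1$ is the probability, given $Z$, that $Z+Z'$ has the sign of $Z$, for independent standard normals $Z,Z'$. It is uniform on $(1/2,1)$. Since $S_1>2$ means $A_1>4/5$, a source is reported with limiting probability $2/5$. Under A1 and A2 one would have $S_1\to1$.

For growing $p$ we use the receptor model of PHS with independent errors. Here $q$ and $c>0$ are fixed, while $L$ and $\theta$ may vary with $n$.

B1. $x=Lf+\sqrt\theta\,e$, where $f\in\mathbb R^q$ has mean zero and covariance $I$. The coordinates of $e$ are iid with mean zero and variance one, and are independent of $f$. The laws of $f$ and of a coordinate of $e$ are fixed and have finite moments of order $2r$ for some $r>2$.

B2. $\theta\ge c$, and $\lambda_i\ge(1+c)\lambda_{i+1}$ for $i\le q$.

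The errors may be skewed, for instance centered lognormal, and the $\lambda_i$ may be unbounded. In the next two results $N\ge1$ may depend on $n$ in any way.

**Result 2.** *Assume B1 and B2, with $p\to\infty$ and $p(\log n)^6/n\to0$. Then:*

a. *$MS_i/(2\lambda_i/\theta)\xrightarrow{p}1$ for $i\le q$.*

b. *$\max_{1\le k<m}\big|MS_{q+k}-2t\{a(k/m)\}\big|\xrightarrow{p}0$.*

*The same holds for $S$.*

*Remark 2.* In particular $S_{q+1}\to0$, so the rule that stops at the first $S_i\le2$ is consistent under these assumptions. But also $\max_{i>q}S_i\to2$. The test of PHS needs every noise statistic to be below 2, and this requires a finer analysis.

**Result 3.** *Assume B1 with $r=3$, B2, and $\theta\le1-c$. Let $p\to\infty$ with $p\le n^{1/40}$. Then for every $\epsilon>0$, with probability tending to one,*
$$S_i\ge MS_i>2\quad(i\le q),\qquad MS_i\le S_i<2-p^{-1/2-\epsilon}\quad(q<i<p).$$

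*Remark 3.* Result 3 is the full conclusion of Result 2 of PHS, without A1 or A2, and with the cutoff 2 for $S$ as well as for $MS$. By Result 1b, the condition $p\to\infty$ cannot be dropped.

## 4. EVALUATION

Write $\mu(u)=2\cos\phi$, so that $\pi u=\phi-\sin\phi\cos\phi$. Integrating the series in Lemma 2 term by term gives
$$\pi a(u)=\phi+\frac32\arctan\frac{\sin2\phi}{\sqrt2-\cos2\phi}-\frac{\cot\phi}4\log\{1+(16+12\sqrt2)\sin^2\phi\}.$$
Some values of the two limits follow.

| $u=k/m$ | .029 | .196 | .5 | .804 | .971 |
|---|---|---|---|---|---|
| Result 2, $2t\{a(u)\}$ | .70 | .89 | 1 | 1.11 | 1.30 |
| PHS, $2t(u)$ | .29 | .66 | 1 | 1.34 | 1.71 |

The sample and resampled noise matrices have limiting correlation $\rho=2^{-1/2}$. Putting $\rho=0$ in the series of Lemma 2 gives $a(u)=u$, which is the formula of PHS. The simulated means in their Table 2 also vary much less than their formula predicts, although $p=10$ is too small for a numerical comparison. We report no new simulations.

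## 5. COMPARISONS WITH OTHER WORK

The Gaussian limit at a tied eigenvalue goes back to Anderson (1963). Its consequences for bootstrapped eigenvalues were studied by Eaton and Tyler (1991) and Dümbgen (1993), and Result 1 uses the same idea. The ladle estimator of Luo and Li (2016) is consistent for fixed $p$. Its proof needs only that bootstrap variability does not vanish at ties.

In high dimensions, eigenvector rules have been built on data augmentation (Radojičić and Virta 2025) and on sample splitting (Chandak and Yun 2026). These concern leading eigenvectors, whereas each NUMFACT statistic depends on the whole spectrum. Eigenvalue rules such as that of Fan, Guo, and Zheng (2022) allow $p$ proportional to $n$, and we do not claim that NUMFACT outperforms them.

The kernel $\nu_\mu$ is known. It is a transition kernel of free probability (Biane 1998), and it describes mean overlaps under additive noise (Allez and Bouchaud 2014). Mean overlaps for covariance matrices were computed by Bun, Bouchaud, and Potters (2018), Attal and Allez (2025), and Riabov et al. (2025). Benigni (2020) treats individual bulk eigenvectors of deformed Wigner matrices.

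To our knowledge two things are new. One is a limit valid for every bootstrap eigenvector of a correlation matrix at once, including both edges of the spectrum. The other is the second-order comparison that establishes the cutoff.

## 6. CONCLUSIONS AND OPEN PROBLEMS

In exact arithmetic the cutoff 2 is inconsistent at fixed $p$, and it is correct under the conditions of Result 3. We have not optimized the exponent $1/40$. We have not proved the strict inequality at the last $o(p)$ indices when $p$ grows faster or when $\theta\to1$; the latter includes $q=0$. The asymptotic values for $p$ proportional to $n$ also remain open.

## APPENDIX: PROOFS

Throughout, $\rho=2^{-1/2}$. Let $s(z)=\int(\xi-z)^{-1}\sigma(d\xi)$, so that $s^2+zs+1=0$ and $|s|\le1$. Let $\mathcal U_j(2\cos\phi)=\sin\{(j+1)\phi\}/\sin\phi$. These polynomials are orthonormal for $\sigma$.

*Lemma 1.* Let $\lambda_q-\theta$ be bounded below and let $\|F\|$ be small. The last $m$ eigenvalues of $\Re+F$ are those of a symmetric matrix $\theta I+V^tFV+O(\|F\|^2)$. The corresponding eigenvectors are $V$ times its eigenvectors, up to $O(\|F\|)$.

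*Proof.* By the Davis–Kahan theorem, the invariant subspace is the range of $V+UY$ with $\|Y\|=O(\|F\|)$. In this basis $\Re+F$ acts as $\theta I+V^tFV+V^tFUY$. Orthonormalizing the basis conjugates this matrix by $I+O(\|F\|^2)$. ∎

*Lemma 2.* The measure $\nu_\mu$ is a probability measure with $\sigma$-density $\sum_j\rho^j\mathcal U_j(\mu)\mathcal U_j(\xi)$, which is bounded above and below. Its Stieltjes transform is
$$M_\mu(z)=(\rho\mu-z-s/2)^{-1},\qquad |M_\mu(z)|\le C/(1+\operatorname{Im}z).$$
Moreover $a(1-u)=1-a(u)$ and $a(u)\asymp u$. Hence $\sum_{k<m}t\{a(k/m)\}=(m-1)/2$.

*Proof.* The series is the Poisson kernel of the $\mathcal U_j$, and it sums to the stated density. The denominator of that density is at least $17-12\sqrt2>0$.

The transform of $\mathcal U_j\sigma$ is $s(-s)^j$. Summing gives $M_\mu=s/(1+\rho\mu s+\rho^2s^2)$, whose denominator has modulus at least $(1-\rho)^2$. The remaining claims follow from the reflection $(\mu,\xi)\mapsto(-\mu,-\xi)$ and the identity $t(1-A)=1-t(A)$. ∎

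### A.1 Proof of Result 1

The linear term of $R-\Re$ is the sample mean of
$$\psi(x)=xx^t-\tfrac12\{\operatorname{dg}(xx^t)\Re+\Re\operatorname{dg}(xx^t)\},$$
and $V^t\psi V=\theta\Phi$. Let $N$ be fixed. By the bootstrap central limit theorem and the delta method, the matrices $\sqrt n\,V^t(R-\Re)V/\theta$ and $\sqrt n\,V^t(R_b^*-\Re)V/\theta$ converge jointly to $G$ and $G+G_b$.

A nonzero quadratic form vanishes only on a null set. Since $x$ has a density, the support of $G$ is therefore the linear space
$$\mathcal L=\{V^t(B-\theta\operatorname{dg}B)V:\ B=B^t\}.$$
If $q\ge1$, then $\theta<1$ and $\mathcal L$ contains all symmetric matrices. If $q=0$, take $V=I$; then $\mathcal L$ contains the adjacency matrix of a path. In both cases the discriminant is a nonzero polynomial on $\mathcal L$. Thus $G$ and $G+G_b$ have simple spectra almost surely.

Lemma 1 and the continuous mapping theorem give $(A_{q+k})_k\Rightarrow(\alpha_k)_k$. Also $l_i\to\lambda_i$ for all $i$, and $A_i\to1$ for $i\le q$. If $N\to\infty$, keeping only the first $N_0$ resamples changes $A_i$ and $\alpha_k$ by at most $1/N_0$ in mean square, so the convergence persists. If $\Theta=0$, all the numerators are positive, so the ratios are continuous as maps into $[0,\infty]$. This proves the convergence in (a).

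When $N\to\infty$ we have $\alpha_1<1$ almost surely, because given $G$ the matrix $G+G_1$ lies near $-G$ with positive probability. Hence the limits are finite.

With positive probability, all the eigenvalue gaps of $G$ exceed any given number. On that event $E(1-\alpha_k\mid G)$ is as small as we please, by Davis–Kahan. Markov's inequality then shows that all the limits exceed $c$ with positive probability. This gives nondegeneracy and, by the portmanteau theorem, (b). ∎

### A.2 Proof of Result 2

Put $\varepsilon_j=V^te_j$ and
$$G_n=\frac1{\sqrt{nm}}\sum_j(\varepsilon_j\varepsilon_j^t-I),\qquad H_n=\frac1{\sqrt{2nm}}\sum_jw_j(\varepsilon_j\varepsilon_j^t-I).$$
Let $\ell_1,\ell_2$ be the creation operators on the full Fock space over $\mathbb C^2$, so that $\ell_i^*\ell_j=\delta_{ij}$. Put $\ell=\rho(\ell_1+\ell_2)$, $\mathbf g=\ell+\ell^*$ and $\mathbf h=\ell_1+\ell_1^*$. *Strong convergence* means convergence of the normalized trace and of the norm of every noncommutative polynomial.

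*Lemma 3.* $(G_n,H_n)$ converges strongly to $(\mathbf g,\mathbf h)$, in probability.

*Proof.* We use the strong asymptotic freeness theorem of Brailovskaya and van Handel (2024). Consider finitely many independent $m\times m$ self-adjoint matrices, each a sum $X=\sum_jZ_j$ of independent centered terms. Suppose that for each of them
$$\|EX^2-I\|\to0,\qquad(\log m)^3\|\operatorname{Cov}X\|\to0,\qquad(\log m)^4E\max_j\|Z_j\|^2\to0,$$
where $\operatorname{Cov}X$ is the covariance matrix of the entries. Then the matrices converge strongly, in probability, to a free semicircular family.

Condition on the weights. Along subsequences we may assume that $\max w_j\le\log n$, that $n^{-1}\sum w_j^2\to2$, and that the proportion of weights equal to $k$ tends to $\pi_k=1/(k!\exp 1)$.

Take $X=m^{-1/2}\sum c_j(\varepsilon_j\varepsilon_j^t-I)$ with $\sum c_j^2=1$ and $\max|c_j|=O(n^{-1/2}\log n)$. The bound $\operatorname{Var}(e^tBe)\le C\|B\|_F^2$ gives $\|EX^2-I\|=O(m^{-1/2})$ and $\|\operatorname{Cov}X\|=O(1/m)$. Rosenthal's inequality gives $E\max_j|e_j|^4\le C(p^2+pn^{2/r})$. So the third quantity is $O\{(\log n)^6(p/n+n^{2/r-1})\}$, which tends to zero.

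The normalized sums over the groups $\{j:w_j=k\}$, $k\le k_0$, therefore converge strongly to free semicirculars $\mathbf s_k$. Apply the theorem also to the part of $G_n$, and the part of $H_n$, with $w_j>k_0$. These parts have limiting norm at most $2(\sum_{k>k_0}k^2\pi_k)^{1/2}$.

Letting $k_0\to\infty$, the limit is $(\sum\sqrt{\pi_k}\,\mathbf s_k,\ \rho\sum k\sqrt{\pi_k}\,\mathbf s_k)$. This is a semicircular pair with unit variances and covariance $\rho$, as is $(\mathbf g,\mathbf h)$. ∎

*Lemma 4.* For continuous $F$ with $0\le F\le1$,
$$\big\|F(\mathbf h)\{\mathcal U_j(\mathbf g)-\rho^j\mathcal U_j(\mathbf h)\}F(\mathbf h)\big\|\le C_j\,\sigma(F^2)^{1/2}.$$

*Proof.* The Chebyshev recursion gives $\mathcal U_j(\mathbf g)=\sum_{i=0}^j\ell^i(\ell^*)^{j-i}$. Expand this in $\ell_1,\ell_2$. The words without the letter 2 sum to $\rho^j\mathcal U_j(\mathbf h)$. Every other word is a contraction that begins with some $\ell_1^k\ell_2$ or ends with the adjoint of one.

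Now $\ell_1^k\ell_2=\mathcal U_k(\mathbf h)\ell_2$, and consequently $\ell_2^*F_1(\mathbf h)\ell_2=\sigma(F_1)I$ for every continuous $F_1$. Hence $\|F(\mathbf h)\ell_1^k\ell_2\|^2=\sigma(F^2\mathcal U_k^2)\le(k+1)^2\sigma(F^2)$. ∎

*Proof of the result.* Since $E\max_i|\operatorname{avg}Y_i|\le E\max_i|Y_i|$, it is enough to establish the limits of the $A_i$ for one resample. Put $\gamma=m/n$. Steps 1 and 2 apply equally to the resample, with $\sqrt2H_n$ in place of $G_n$.

*Step 1: sources.* Write $R=D^{-1/2}\Re^{1/2}T\Re^{1/2}D^{-1/2}$. Here $D$ is the diagonal matrix of sample variances, and $T$ is the sample covariance matrix of the vectors $\Re^{-1/2}x_j$.

Rosenthal's inequality gives $\|D-I\|=O_p(p^{1/r}n^{-1/2})=o_p(\sqrt\gamma)$. Centering contributes $O_p(\gamma)$ to $T$. Since $V^t\Re^{-1/2}x_j=\varepsilon_j$, we get the first relation below, and a second moment calculation gives the other:
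$$V^t(T-I)V=\sqrt\gamma\,G_n+O_p(\gamma),\qquad\|(T-I)U\|=O_p(\sqrt\gamma).$$
So $\|T-I\|=O_p(\sqrt\gamma)$, and by the minimax principle
$$\max_i|l_i/\lambda_i-1|=O_p(\sqrt\gamma).\tag{1}$$

Let $i\le q$. The matrix $D+\Re^{1/2}T\Re^{1/2}/\lambda_i$ lies between the two matrices $\{1\pm o_p(1)\}(I+\Re/\lambda_i)$. Hence $\|(I+R/\lambda_i)^{-1}-(I+\Re/\lambda_i)^{-1}\|\to0$. By B2, the eigenvalue $1/2$ of the second inverse is uniformly isolated. Thus $b_i$ and $b_i^*$ approach the same population eigenvector up to sign, and $A_i\to1$.

*Step 2: noise eigenvalues.* Put $\Sigma=\Re/\theta$, $\hat R=(R/\theta-I)/\sqrt\gamma$, and $z=1+\sqrt\gamma\,\zeta$ with $\zeta$ fixed and nonreal. Then
$$(\hat R-\zeta)^{-1}=\sqrt\gamma\,D^{1/2}\Sigma^{-1/2}\big(T-z\Sigma^{-1/2}D\Sigma^{-1/2}\big)^{-1}\Sigma^{-1/2}D^{1/2}.$$
Consider the matrix in parentheses in the basis $(U,V)$. Its first diagonal block has a bounded inverse, by B2. Its off-diagonal blocks are $O_p(\sqrt\gamma)$, and its last block is $\sqrt\gamma\{G_n-\zeta+o_p(1)\}$. Block inversion and the Stone–Weierstrass theorem give
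$$\|F(\hat R)-VF(G_n)V^t\|\xrightarrow{p}0\qquad\text{for all }F\in C_0(\mathbb R).\tag{2}$$

By (1), the last $m$ eigenvalues of $\hat R$ are $O_p(1)$ and the first $q$ diverge. By (2) and Lemma 3, the last $m$ lie in $[-2,2]$ up to $o_p(1)$ and have limiting distribution $\sigma$. Hence $\max_k|\lambda_{q+k}(\hat R)-\mu(k/m)|\to0$. For the resample the limit is $\sqrt2\,\mu(k/m)$.

*Step 3: noise eigenvectors.* Pass to a subsequence on which all these convergences hold almost surely, and fix an outcome. Take any indices $k=k_n$ with $k/m\to u$, and put $\mu=\mu(u)$ and $v=V^tb^*_{q+k}$. By (2) for the resample, $|v|\to1$ and $|(H_n-\mu)v|\to0$.

Apply Lemmas 3 and 4 with $F(\mu)=1$, and then shrink the support of $F$. This gives $v^t\mathcal U_j(G_n)v\to\rho^j\mathcal U_j(\mu)$ for every $j$. By Lemma 2 and (2), the spectral measure of $\hat R$ at $b^*_{q+k}$ converges to $\nu_\mu$. This measure has no atoms, so $A_{q+k}\to a(u)$. The indices were arbitrary, so $\max_k|A_{q+k}-a(k/m)|\to0$ in probability.

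Finally, $l_i\le p$ and $\theta\ge c$, so the sources contribute $o_p(m\theta)$ to the denominator of $MS_i$. By (1) and Lemma 2, the noise contributes $\{1/2+o_p(1)\}m\theta$. Both claims follow. ∎

### A.3 Proof of Result 3

We show that each $t(A_{q+k})$ falls short of 1 by nearly $m^{-1/2}$ or more, while their average is within about $m^{-0.51}$ of $1/2$. We do this first for the Gaussian limit.

**The Gaussian model.** Under B1, $\Phi(x)=V^t\{ee^t-\operatorname{dg}(xx^t)\}V$. The off-diagonal entries in braces are orthonormal, and they are uncorrelated with the diagonal entries. If $L_j$ is the $j$th row of $L$, then $|L_j|^2=1-\theta$, and the $j$th diagonal entry is
$$(1-\theta)(e_j^2-1)-2\sqrt\theta\,e_jL_jf-L_j(ff^t-I)L_j^t,$$
where $e_j$ now denotes a coordinate of $e$. The three terms are uncorrelated, and the first two are uncorrelated across $j$.

After division by $\sqrt m$, the matrix $G$ of Result 1 is therefore $V^tZV+\Delta$, with independent summands of the following form.

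- $Z$ has independent centered Gaussian entries, up to symmetry. The variance is $1/m$ off the diagonal and $\kappa/m$ on it, where $\kappa=(1-\theta)^2\operatorname{Var}(e_1^2)+4\theta(1-\theta)\asymp1$.
- $\|\Delta\|\le\|\Xi\|/\sqrt m$ for a $q\times q$ Gaussian matrix $\Xi$ of fixed law.

Put $H=\rho(G+G_1)$ and $K=\rho(G-G_1)$. These are independent copies of $G$, and $G=\rho(H+K)$.

Adding scalars changes no eigenvector, so we may take the parts $\Delta_H,\Delta_K$ to be traceless. We condition on them and assume that their norms are at most $m^{-1/2}\log m$. The exceptional probability is smaller than every power of $m$.

Write $\mu_k=\mu(k/m)$, $a_k=a(k/m)$ and $v_k=v_k(H)$. Let $\hat\nu_k$ be the spectral measure of $G$ at $v_k$, and put $\hat A_k=\hat\nu_k[\lambda_k(G),\infty)$.

We write $X\lesssim Y$ if $X\le C_\epsilon m^\epsilon Y$ for every $\epsilon>0$, and $X\prec Y$ if every $L^j$ norm of $X$ is $\lesssim Y$. A GOE matrix has variance $1/m$ off the diagonal and $2/m$ on it. We use two comparisons.

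(i) Since $\kappa\asymp1$, the matrix $K$ is $c_1$ times a GOE matrix plus an independent matrix, with $c_1\asymp1$. The same holds for $G$ and $H$.

(ii) Rescaling the diagonal of $Z$ gives independent GOE matrices $H_0,K_0$ with $\|H-H_0\|+\|K-K_0\|\prec m^{-1/2}$.

By (ii), Weyl's inequality, and the GOE rigidity bound $|\lambda_k(H_0)-\mu_k|\prec m^{-2/3}$ (Erdős, Yau, and Yin 2012),
$$|\lambda_k(G)-\mu_k|+|\lambda_k(H)-\mu_k|\prec m^{-1/2}.\tag{3}$$

*Lemma 5.* For every $\epsilon>0$, $P\{\min_{k<m}(1-\hat A_k)\le m^{-1-2\epsilon}\}\to0$.

*Proof.* Fix $k$ and put $v=v_k$. Compress $G$ to $v^\perp$. Let $\tau_j$ be the $j$th smallest eigenvalue of the compression, and $u_j$ its eigenvector. Then $(G-\tau_j)u_j=\beta_jv$, where $\beta_j=u_j^tGv$.

Let $\lambda^{(1)}\le\dots\le\lambda^{(m)}$ be the eigenvalues of $G$, and take coordinates in the corresponding eigenbasis. Put $Y_j=\sum_{i\le j}v(i)^2$. For $i>j$, interlacing gives $0\le\lambda^{(i)}-\tau_j\le2\|G\|$. Therefore
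$$\beta_ju_j(i)v(i)=(\lambda^{(i)}-\tau_j)u_j(i)^2\ge\frac{\beta_j^2v(i)^2}{2\|G\|}.$$
Sum over $i>j$. Since $u_j\perp v$, we have $|\sum_{i>j}u_j(i)v(i)|=|\sum_{i\le j}u_j(i)v(i)|\le\sqrt{Y_j}$. Hence
$$|\beta_j|(1-Y_j)\le2\|G\|\sqrt{Y_j}.$$

Now $1-\hat A_k=Y_{m-k}$. On the event $\|G\|\le3$, the inequality $1-\hat A_k\le m^{-1-2\epsilon}$ thus forces $|\beta_j|\le12m^{-1/2-\epsilon}$ for all $j\le m-k$.

Use (i), and condition on $H$, on the remainder of $K$, and on the compression of its GOE part to $v^\perp$. The $\beta_j$ are then independent normal variables with variance $\asymp1/m$. The event therefore has probability at most $(Cm^{-\epsilon})^{m-k}$. The sum over $k<m$ tends to zero, and $P(\|G\|>3)\to0$ by (3). ∎

For $z=\xi+\mathrm iy$ put $Q=(G-z)^{-1}$, $g=\langle Q\rangle$ and $Q_k=v_k^tQv_k$, where $\langle\cdot\rangle=m^{-1}\operatorname{tr}$. Recall that $|Qv_k|^2=\operatorname{Im}Q_k/y$.

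Let $\chi_{\xi,\eta}(\lambda)=\frac12+\frac1\pi\arctan\{(\lambda-\xi)/\eta\}$. If a probability measure $\nu$ has Stieltjes transform $S_\nu$, and $|\xi'-\xi|\le\eta$, then
$$\begin{aligned}\nu(\chi_{\xi,\eta})&=\frac12+\frac1\pi\int_\eta^\infty\operatorname{Re}S_\nu(\xi+\mathrm iy)\,dy,\\ |\nu[\xi',\infty)-\nu(\chi_{\xi,\eta})|&\le C\eta\int_\eta^\infty\operatorname{Im}S_\nu(\xi+\mathrm iy)\frac{dy}y.\end{aligned}\tag{4}$$
Both statements are checked directly for point masses. In every use below, the range $y>m$ contributes $\prec1/m$, so we take $y\le m$.

*Lemma 6.* $|\hat A_k-a_k|+|\hat\nu_k[\mu_k,\infty)-a_k|\prec m^{-1/2}$. Also $|g|+|Q_k|\prec m^{0.04}$ for $|\xi|\le2$ and $y\ge m^{-0.54}$.

*Proof.* Let $y\ge m^{-1/2+\epsilon}$. By (3), $|g-s|\prec m^{-1/2}/y$. The same holds for $G^0=\rho(H+K_0)$ and, by interlacing, for its compression to $v_k^\perp$.

Given $H$, the component of $G^0v_k$ orthogonal to $v_k$ is $N(0,I/2m)$ and is independent of that compression. Write $Q^0$ for the resolvent of $G^0$. The Schur complement formula and the variance bound for Gaussian quadratic forms, in all $L^j$ norms, give
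$$|1/Q_k^0-1/M_{\mu_k}|\prec m^{-1/2}(1+1/y).$$
By Lemma 2, $|Q_k^0-M_{\mu_k}|\prec m^{-1/2}/y$. Also $|Q_k-Q_k^0|\le\|G-G^0\|\,|Qv_k|\,|Q^0v_k|\prec m^{-1/2}/y$.

The first claim follows from (3) and (4) with $\eta=m^{-1/2+\epsilon}$, since $\epsilon$ is arbitrary. The second follows because $y|S_\nu(\xi+\mathrm iy)|$ is nondecreasing in $y$. ∎

*Lemma 7.* Let $c_k$ be constants that vanish unless $\min(k,m-k)\ge m^{0.98}$. Suppose that $\max|c_k|\le Cm^{0.01}$ and $\sum|c_k|\le Cm$. Then
$$E\Big|m^{-1}\sum_kc_k(\hat A_k-a_k)\Big|\lesssim m^{-0.51}.$$

*Proof.* We use the Gaussian resolvent method described by Pastur and Shcherbina (2011). Take $|\xi|\le2-m^{-0.04}$ and $y\ge m^{-0.54}$. In this region $y+\operatorname{Im}s\ge c_2m^{-0.02}$ for a constant $c_2>0$.

Suppose $G=B+\tau V^tZV$ with $B$ fixed and $0<\tau\le1$. The Poincaré inequality gives $\operatorname{Var}F(G)\le Cm^{-1}E\|\nabla F\|_F^2$. Integration by parts gives
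$$E\{(B-z-\tau^2g)Q\}=I+\tau^2m^{-1}E\{\mathcal S(Q)Q\},\tag{5}$$
where $\mathcal S(Q)=Q+(\kappa-2)V^t\operatorname{dg}(VQV^t)V$. The map $\mathcal S$ is bounded in both $\|\cdot\|$ and $\|\cdot\|_F$.

*Step 1: eigenvalues.* Take $\tau=1$ and $B=\Delta=\rho(\Delta_H+\Delta_K)$. For a fixed matrix $J$, Poincaré and Lemma 6 give
$$\operatorname{Var}\langle JQ\rangle\le\frac{C\|J\|^2E\operatorname{Im}g}{m^2y^3}\lesssim\|J\|^2(m^{-0.71}/y)^2.$$
Put $\bar g=Eg$ and $\omega=z+\bar g$. Then (5) yields
$$\big|\langle J\{(\Delta-\omega)EQ-I\}\rangle\big|\lesssim\|J\|\,m^{-0.88}/y.$$

We have $|\langle\Delta EQ\rangle|\le\|\Delta\|(\operatorname{Im}\bar g/y)^{1/2}\to0$. So the choice $J=I$ shows that $\omega\bar g\to-1$, and hence $1/|\omega|\lesssim m^{0.04}$. Since $\langle\Delta\rangle=0$, the choice $J=\Delta$ shows that $|\omega\langle\Delta EQ\rangle|\lesssim1/(my)$.

Returning to $J=I$, we obtain $|1+z\bar g+\bar g^2|\lesssim m^{-0.88}/y$. The left side equals $|\bar g-s|\,|\bar g-1/s|$, and the second factor is at least $y+\operatorname{Im}s$. Hence
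$$\|g-s\|_{L^2}\lesssim m^{-0.71}/y.\tag{6}$$

Apply (4) with $\eta=m^{-0.54}$. The distribution function of the eigenvalues of $G$ differs from that of $\sigma$ by $\lesssim m^{-0.54}$ in mean, at each $|\xi|\le2-m^{-0.04}$. By (3), the remaining $\xi$ contribute $\lesssim m^{-0.54}$ to the $L^1$ distance between these functions. That distance is also the $L^1$ distance between the quantile functions. The same argument applies to $H$, so
$$m^{-1}\sum_kE\{|\lambda_k(G)-\mu_k|+|\lambda_k(H)-\mu_k|\}\lesssim m^{-0.54}.\tag{7}$$

*Step 2: the bound $|v_k^t\Delta_Kv_k|\prec m^{-5/8}$.* Let $\Pi$ be the spectral projection of $H_0$ for the interval $\mu_k\pm m^{-1/4}$. By (ii) and (3), $|v_k-\Pi v_k|\prec m^{-1/4}$.

The rank of $\Pi$ is $O(m^{3/4})$ outside a negligible event, and given the rank its range is uniformly distributed. Since $\Delta_K$ is traceless, a uniform unit vector $u$ satisfies $P(|u^t\Delta_Ku|>\delta\|\Delta_K\|)\le C\exp(-m\delta^2/C)$. A $1/4$-net of the unit sphere in the range of $\Pi$ gives $\|\Pi\Delta_K\Pi\|\prec m^{-1/8}\|\Delta_K\|$. The bound follows.

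*Step 3: conditional means.* Let $E'$ denote expectation given $H$. Apply (5) with $\tau=\rho$ and $B=\rho(H+\Delta_K)$. Put
$$\Gamma=(B-z-s/2)^{-1},\qquad M=\{\rho\lambda_k(H)-z-s/2\}^{-1}.$$
Both are bounded by $Cm^{0.02}/(1+y)$. We get
$$E'Q_k=v_k^t\Gamma v_k+\tfrac12E'\{(g-s)v_k^t\Gamma Qv_k\}+\tfrac1{2m}E'\{v_k^t\Gamma\mathcal S(Q)Qv_k\}.$$

Lemma 6 gives $|Qv_k|\prec m^{0.29}$, so the last term is $\prec m^{-0.69}/y$. Since $\Gamma v_k=Mv_k-\rho M\Gamma\Delta_Kv_k$, we have $|v_k^t\Gamma Qv_k|\prec m^{0.06}$. By (6), the middle term is therefore $\lesssim m^{-0.65}/y$ in mean. The first term is
$$M-\rho M^2v_k^t\Delta_Kv_k+\rho^2M^2v_k^t\Delta_K\Gamma\Delta_Kv_k,$$
and by Step 2 it differs from $M$ by $\prec m^{-0.58}/y$. Hence
$$E|E'Q_k-M_{\mu_k}|\lesssim\frac{m^{-0.58}}y+\frac{m^{0.02}E|\lambda_k(H)-\mu_k|}{(1+y)^2}.\tag{8}$$
In particular, $E\operatorname{Im}Q_k\le C$ for $y\ge m^{-0.51}$.

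*Step 4: fluctuations.* Put $z_k=\mu_k+\mathrm iy$, which lies in our region whenever $c_k\ne0$. Let $\Psi(y)=m^{-1}\sum c_kQ_k(z_k)$. Its gradient in $G$ is $-m^{-1}Y\operatorname{diag}(c_k)Y^t$, where $Y$ has columns $Q(z_k)v_k$.

The $v_k$ are orthonormal, so the representation
$$Y=\mathrm i\int_0^\infty e^{-yh}e^{-\mathrm ihG}\,[v_k]_k\operatorname{diag}(e^{\mathrm ih\mu_k})\,dh$$
shows that $\|Y\|\le1/y$. By Lemma 6, $\|Y\|_F^2\prec m^{1.04}/y$. Poincaré now gives
$$E|\Psi(y)-E'\Psi(y)|\lesssim m^{-0.97}y^{-3/2}.\tag{9}$$

*Step 5: conclusion.* Take $\eta=m^{-0.51}$ and $\chi_k=\chi_{\mu_k,\eta}$. We make four successive replacements in $m^{-1}\sum c_k\hat A_k$, and bound the mean absolute error of each.

1. Replace $\hat A_k$ by $\hat\nu_k(\chi_k)$. By (4), Step 3 and Lemma 6, the $k$th error is $\lesssim\eta+m^{-1/2}P\{|\lambda_k(G)-\mu_k|>\eta\}$. By (7), these probabilities average to $\lesssim m^{-0.03}$. The total is $\lesssim m^{-0.51}$.
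2. Replace $\hat\nu_k(\chi_k)$ by $E'\hat\nu_k(\chi_k)$. By (4) and (9), the error is $\lesssim m^{-0.97}\eta^{-1/2}\le m^{-0.7}$.
3. Replace this by $\nu_{\mu_k}(\chi_k)$. By (4), (7) and (8), the error is $\lesssim m^{-0.58}+m^{0.03-0.54}$.
4. Replace this by $a_k$. By (4) and Lemma 2, the error is $\lesssim\eta$. ∎

*Proof of the result.* The claim for $i\le q$ follows from Result 2a and B2. For the noise, we first couple the sample and one resample to the Gaussian model.

By Chebyshev's inequality, with probability $1-O(p^{-2})$ the first and second empirical moments of the sample and of the resample are within $p^2n^{-1/2}$ of their expectations, in Euclidean norm. Since $\|\Re\|\le p$, we then have
$$\|R-\Re\|=O(p^3n^{-1/2}),\qquad R-\Re=n^{-1}\sum\psi(x_j)+O(p^5/n).$$
The same holds for $R^*$ with the weights $w_j$. By Lemma 1, the noise eigenvectors are determined, up to $O(p^{-17})$, by matrices within $O(p^{-14})$ of
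$$(nm)^{-1/2}\sum\Phi(x_j)\qquad\text{and}\qquad(nm)^{-1/2}\sum w_j\Phi(x_j).\tag{10}$$

We use Yurinskii's coupling (Pollard 2002, Chapter 10). A sum of independent centered vectors $\zeta_j\in\mathbb R^d$ can be coupled to a Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $CB_0(1+|\log B_0|/d)$. Here $B_0=d\delta^{-3}\sum E|\zeta_j|^3$.

Given the weights, take $\zeta_j=n^{-1/2}\big(\Phi(x_j),(w_j-1)\Phi(x_j)\big)$ and $\delta=p^{-4}$. The two components of the sum are uncorrelated, because $\sum(w_j-1)=0$. With probability $1-O(p^{-2})$, the weights satisfy $n^{-1}\sum w_j^3\le C$ and $n^{-1}\sum(w_j-1)^2=1+O(pn^{-1/2})$. Then $B_0\le Cp^{17}n^{-1/2}\le Cp^{-3}$. So with probability $1-O(p^{-2})$, the matrices (10) are within $O(p^{-4.5})$ of $G$ and $\sqrt2H$.

Aizenman et al. (2017) prove that a fixed symmetric matrix plus a GOE matrix has two or more eigenvalues in an interval of length $h$ with probability at most $C(mh)^2$. By (i) and a covering of $[-3,3]$, all eigenvalue gaps of $G$ and $H$ exceed $p^{-3.4}$ with probability $1-O(p^{-1.4})$. Davis–Kahan now gives, for one resample,
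$$P\big\{\max_k|A_{q+k}-\hat A_k|>Cp^{-1.1}\big\}=O(p^{-1.4}).$$

Thus, for one resample, $A_{q+k}$ satisfies Lemma 5 for small $\epsilon$, Lemma 7, and the bound $E(A_{q+k}-a_k)^2\lesssim1/m$. The last two pass to any $N$ by Jensen's inequality. For the first, the expected fraction of resamples that violate the bound tends to zero, so with probability tending to one at least half of them obey it. Since $1-t(A)\ge\sqrt{(1-A)/2}$, with probability tending to one
$$\max_{k<m}t(A_{q+k})\le1-\tfrac14m^{-1/2-\epsilon}.\tag{11}$$

Put $u_k=\min(k,m-k)/m$. By Lemma 2, $u_k\asymp\min(a_k,1-a_k)$. So for all $A\in[0,1]$,
$$|t(A)-t(a_k)|\le\frac{C|A-a_k|}{u_k^{1/2}},\qquad|t(A)-t(a_k)-t'(a_k)(A-a_k)|\le\frac{C(A-a_k)^2}{u_k^{3/2}}.$$

Use the first inequality where $u_k<m^{-0.02}$. These indices contribute $\lesssim m^{-0.51}$ in mean to the average of $t(A_{q+k})-t(a_k)$. Elsewhere use the second inequality, and Lemma 7 with $c_k=t'(a_k)$. The quadratic remainder is $\lesssim m^{-0.97}$ in mean. By the last identity of Lemma 2,
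$$\frac1{m-1}\sum_{k<m}\{1-t(A_{q+k})\}=\frac12+O_p(m^{-0.509}).\tag{12}$$

Drop the nonnegative source terms from the denominator of $S_i$. By (1), all the noise eigenvalues are $\theta\{1+o_p(1/p)\}$. Also $(p-1)/(m-1)=1+O(1/p)$. Hence (11) and (12) give, with probability tending to one,
$$\max_{q<i<p}S_i\le2-\tfrac12m^{-1/2-\epsilon}+O_p(m^{-0.509}).$$
Since $\epsilon\in(0,0.009)$ is arbitrary, the result follows. ∎
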